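\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}

\title{The lexicographic closure of an infinite set of defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D.~Lehmann defined the lexicographic closure of a finite set of defaults and characterized it by bases. The assumption of finiteness is removed here. To a set $D$ of propositional defaults of any cardinality we associate a non-empty family of rational, consistency preserving relations, its completions. Each of them extends rational closure on all antecedents that have a rank, finite or transfinite. A finite set has just one completion, Lehmann's. The main theorem characterizes by bases the conclusions common to all completions. One may choose a completion for every $D$ so as to obtain conditional syntax splitting and to commute with any one locally finite group of renamings. Over infinitely many variables no choice commutes with all renamings, and the common part, which is always preferential, need not be rational.
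\end{abstract}

\section{Plan of this paper}

Section~\ref{sec:intro} states the problem and the results. Section~\ref{sec:back} recalls ranks and the finite construction, and places this paper among earlier ones. Section~\ref{sec:fail} shows that Lehmann's theorem, read literally, is false for infinite sets. Our construction is then presented in two stages. Section~\ref{sec:agenda} treats defaults that are considered one finite block at a time. Section~\ref{sec:lex} gives the full definition, first in terms of models and then in terms of bases, and compares it with other closures. Section~\ref{sec:sym} studies independence and symmetry, and proves that rationality and full symmetry cannot be had together. Section~\ref{sec:ex} contains examples and Section~\ref{sec:disc} a discussion.

\section{Introduction}
\label{sec:intro}

In~\cite{LM}, D.~Lehmann and M.~Magidor asked what a set of defaults, finite or infinite, entails. They argued that the answer should be a rational superset of the rational closure, so that exceptional subclasses may inherit generic properties. In~\cite{Leh}, Lehmann answered for finite sets. His lexicographic closure is defined by a modular model, and his main theorem says that it contains $(a:b)$ iff every basis for $a$, together with $a$, implies $b$. Infinite sets of defaults are, nevertheless, common. A single default about arbitrary individuals, or arbitrary instants, stands for infinitely many propositional ones.

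The difficulty is that both descriptions of the closure count defaults. If one counts by cardinal numbers, a fact that violates infinitely many defaults blocks the inheritance of unrelated ones. If one compares sets by their differences, there may be no best set at all.

We shall define, for an arbitrary set $D$, a family of \emph{completions}, and take for the lexicographic closure $D^l$ their intersection. The results are the following.
\begin{enumerate}
\item Completions exist, and are rational and consistency preserving. If $D$ is finite, the only one is Lehmann's closure (Theorem~\ref{the:compl}).
\item For every finite $F\subseteq D$ there is a notion of $F$-basis, defined by exchanging defaults, such that
\[
(a:b)\in D^l \iff \text{for some finite $F$, every $F$-basis for $a$ implies $a\to b$.}
\]
This is the main result (Theorem~\ref{the:main}). For finite $D$ it is Lehmann's theorem.
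\item $D^l$ contains the conclusions of rational closure for antecedents of any ordinal rank, the skeptical conclusions of Poole's system, and, for antecedents of finite rank, those of preferred subtheories (Theorem~\ref{the:contain}). When $a$ has a least serious model that violates only finitely many defaults, all completions treat $a$ by Lehmann's count (Theorem~\ref{the:finite}).
\item Completions may be chosen, for all $D$ at once, to satisfy conditional syntax splitting and to commute with a given locally finite group of renamings (Theorems~\ref{the:indep} and~\ref{the:uniform}).
\item This cannot be done for all renamings. For a certain countable set of Horn defaults with two ranks, no rational, consistency preserving relation has the symmetries of the set and draws two elementary conclusions from it (Theorem~\ref{the:no}).
\end{enumerate}
The last result does not depend on our construction. It explains why a single rational relation has to give way to a family.

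\section{Background}
\label{sec:back}

\subsection{Rational relations and ranks}

The language is propositional, over any set of variables. The axiom of choice is assumed. A default is a pair of formulas $(a:b)$, and $(:b)$ abbreviates $(\true:b)$. For a set $X$ of defaults, $\tilde X$ is the set of the implications $a\to b$ with $(a:b)\in X$. We say that $X$ is consistent with $a$ if $\tilde X\cup\{a\}$ is satisfiable. Given $D$ and a propositional model $m$, let $V(m)$ be the set of those $(a:b)\in D$ for which $m\models a\wedge\neg b$, and let $S(m)=D-V(m)$.

A set of models is \emph{closed} if it consists of all the models of some set of formulas. A condition on $m$ that involves only finitely many defaults defines a closed set. By compactness, a downward directed family of non-empty closed sets has a non-empty intersection.

A \emph{relation} is a set of pairs $(a:b)$; membership is also written $a\nm b$. It is \emph{preferential} if it satisfies Reflexivity, Left Logical Equivalence, Right Weakening, And, Or and Cautious Monotonicity~\cite{KLM}. It is \emph{rational} if, in addition, $a\nm b$ implies $a\wedge c\nm b$ or $a\nm\neg c$. It is \emph{consistency preserving} if $a\nm\false$ holds only for unsatisfiable $a$. Three facts from~\cite{LM} will be used.
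\begin{itemize}
\item Preferential relations satisfy rule S: if $a\wedge c\nm b$, then $a\nm c\to b$.
\item Rational relations satisfy Disjunctive Rationality: if $a\vee c\nm b$, then $a\nm b$ or $c\nm b$.
\item Suppose a set of models is totally preordered, and every formula satisfied in the set has a minimal model there. Then ``$b$ holds in all minimal models of $a$'' is a rational relation (Lemma~3.9 there).
\end{itemize}

Ranks are those of~\cite[Section~2.6 and Corollary~5.22]{LM}. Put $E_0=D$. Let $E_{\tau+1}$ consist of the defaults of $E_\tau$ whose antecedent is inconsistent with $E_\tau$, and take intersections at limit ordinals. The \emph{rank} of $a$ is the least ordinal $\tau$ such that $E_\tau$ is consistent with $a$. If there is none, the rank is $\infty$, which exceeds all ordinals. A default has the rank of its antecedent, and $D_\alpha$ is the set of defaults of rank $\alpha$. Thus $E_\tau$ is the set of defaults of rank at least $\tau$.

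The set $D$ is \emph{admissible} if it preferentially entails $(a:\false)$ for each $a$ of rank $\infty$. Finite sets are admissible. By~\cite[Theorem~5.17]{LM}, the rational closure of an admissible set consists of the pairs $(a:b)$ such that either $a$ has rank $\infty$, or $a$ has an ordinal rank $\tau$ and $\tilde E_\tau,a\models b$.

For $X,Y\subseteq D$, write $X\approx Y$ if $|X\cap D_\alpha|=|Y\cap D_\alpha|$ for all $\alpha$. Write $X\prec Y$ if $|X\cap D_\alpha|<|Y\cap D_\alpha|$ for some $\alpha$, with equality at all higher ranks. This is Lehmann's \emph{seriousness ordering}. Any two finite sets are comparable or equivalent under it. For finite $D$, Lehmann accepts $(a:b)$ iff $b$ holds in the models of $a$ for which $V(m)$ is $\prec$-minimal. His bases for $a$ are the $\prec$-maximal sets consistent with $a$. Theorem~4 of~\cite{Leh} says that $(a:b)$ is accepted iff $\tilde B,a\models b$ for all these bases $B$.

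\subsection{Related work}

The finite construction is due to Lehmann~\cite{Leh} and, for priorities supplied by the user, to Benferhat et al.~\cite{BCDLP}. Comparing sets by inclusion instead of size gives the systems of D.~Poole~\cite{Poole} and G.~Brewka~\cite{Brewka} and the multipreference closure~\cite{GG}. The independence properties of the finite closure are now well understood. It satisfies the syntax splitting postulates of~\cite{KBB}, as shown in~\cite{HKM}, and their conditional form~\cite{HKMHB}. Its dependence on the language is studied in~\cite{HBMS}. It has been carried over to finite knowledge bases in richer languages; see~\cite{CHM,LMV} for recent work. We know of no earlier version of the theorem on bases for arbitrary infinite sets.

Several of our tools come from other fields. Choosing a consistent subset by going through the defaults in order is Brewka's idea~\cite{Brewka}. Sets that cannot be bettered by an exchange that gains more than it loses are the \emph{strongly maximal} sets of R.~Aharoni, and it is known that they need not exist~\cite{AK,HR}. In the theory of social welfare for infinite populations, it is customary to compare sums over all large finite sets~\cite{AAB}, and to make such comparisons total by an ultrafilter~\cite{FM}. Definition~\ref{def:basis} adapts the counting preorder of~\cite{GL}. The treatment of locally finite groups in Theorem~\ref{the:uniform} follows A.~Pruss~\cite{Pruss}. The use of two involutions in Theorem~\ref{the:no} follows A.~Askell~\cite{Askell}, as presented in~\cite[Proposition~1]{GL}. These works on infinite populations and probabilities compare given sets. A consequence relation must also optimize over all the models of a formula, and this is the task of Lemma~\ref{le:key}.

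\section{Why counting is not enough}
\label{sec:fail}

\begin{example}[Ever larger coalitions]
\label{ex:coal}
Let $p$, $s$, $q_n$ and $x_n$, for $n\ge1$, be distinct variables. The formulas $c_n=\neg q_1\wedge\dots\wedge\neg q_{n-1}\wedge q_n$ exclude each other. Put
\[
B_n=\{(:p\to (c_n\wedge x_j)) \mid 1\le j\le n\},\qquad D=\{(:s)\}\cup\bigcup_{n\ge 1}B_n .
\]
All defaults have rank zero, since $\neg p\wedge s$ implies $\tilde D$. The maximal subsets consistent with $p$ are the sets $B_n\cup\{(:s)\}$. As $s$ occurs nowhere else, one should certainly conclude $s$ from $p$.

Every model of $p$ violates $\aleph_0$ defaults. Lehmann's model therefore puts all of them on one level, and does not give $p\nm s$. On the other hand, no subset consistent with $p$ has largest size. There is no basis, and the description by bases gives $p\nm\false$. The two descriptions disagree, and neither is acceptable.

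One may try to prefer $m$ to $m'$ when $|S(m)-S(m')|>|S(m')-S(m)|$. Then $p$ has no best model. Nor does $s$ hold in all sufficiently good models of $p$: each model of $p$ is bettered by a model of $p\wedge\neg s$.
\end{example}

\section{One block at a time}
\label{sec:agenda}

No such difficulty arises if only finitely many defaults are counted at each step.

\begin{definition}
An \emph{agenda} $\sigma$ for $D$ is a partition of $D$ into finite non-empty \emph{blocks}, with a well-ordering of the blocks. For $X,Y\subseteq D$, put $X\prec_\sigma Y$ if there is a block $A$ with $|X\cap A|\ne|Y\cap A|$, and $|X\cap A|<|Y\cap A|$ for the first such block. Models are compared through the sets $V(m)$, and $a\nm_\sigma b$ means that $b$ holds in all $\sigma$-minimal models of $a$. A \emph{$\sigma$-basis} for $a$ is a set that is $\prec_\sigma$-maximal among those consistent with $a$.
\end{definition}

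The ordering $\prec_\sigma$ is the strict part of a total preorder $\preceq_\sigma$, and $X\subsetneq Y$ implies $X\prec_\sigma Y$. Since blocks are finite, $V(m)\prec_\sigma V(m')$ iff $S(m')\prec_\sigma S(m)$.

\begin{lemma}
\label{le:agenda}
Every satisfiable formula has a $\sigma$-minimal model and a $\sigma$-basis. The relation $\nm_\sigma$ is rational and consistency preserving, and $a\nm_\sigma b$ iff $\tilde B,a\models b$ for every $\sigma$-basis $B$ for $a$.
\end{lemma}

\begin{proof}
Let $A_\xi$, $\xi<\lambda$, be the blocks in order, and let $K_0\ne\emptyset$ be the set of models of $a$. Let $K_{\xi+1}$ consist of the members of $K_\xi$ that violate fewest defaults of $A_\xi$, and take intersections at limits. All these sets are closed, and by compactness non-empty. The members of $K_\lambda$ are $\sigma$-minimal models of $a$. Rationality and consistency preservation follow.

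A set is consistent with $a$ iff it is included in $S(m)$ for some model $m$ of $a$. Hence, if $m$ is minimal, $S(m)$ is a $\sigma$-basis. Conversely, let $B$ be a $\sigma$-basis and $m$ a model of $a$ and $\tilde B$. The inclusion $B\subseteq S(m)$ cannot be strict, so $m$ is minimal. The last claim follows.
\end{proof}

\section{Lexicographic closure}
\label{sec:lex}

\subsection{Introduction and definition}

One would like the blocks to be the sets $D_\alpha$, highest rank first. But these sets may be infinite, and there may be no highest rank. We shall therefore ask an agenda to treat finitely many defaults correctly, and let this finite set grow.

\begin{definition}
Let $F\subseteq D$ be finite. Two defaults lie in the same \emph{$F$-zone} if their ranks compare in the same way (lower, equal or higher) with the rank of each member of $F$. An agenda \emph{respects} $F$ if each block lies within a zone, the blocks of a zone of higher ranks precede those of a zone of lower ranks, and, for each zone $Z$, the first block of $Z$ includes $F\cap Z$.
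\end{definition}

There are at most $2|F|+1$ zones. A zone that meets $F$ is one of the sets $D_\alpha$.

\begin{lemma}
\label{le:respect}
Every finite $F\subseteq D$ is respected by some agenda. If $\sigma$ respects $F$, then it respects every subset of $F$, and $\prec_\sigma$ coincides with $\prec$ on subsets of $F$.
\end{lemma}

\begin{proof}
Take the zones from the highest down. In a zone $Z$ put first $F\cap Z$, if it is not empty, and then the other defaults as singletons, in any well-ordering. This agenda respects $F$.

If $F'\subseteq F$, each $F'$-zone is a union of consecutive $F$-zones, and an $F'$-zone that meets $F'$ is an $F$-zone. This gives the second claim. For the third, the non-empty sets $F\cap D_\alpha$ each lie in one block, and these blocks are distinct and come in decreasing order of rank.
\end{proof}

\begin{definition}
A relation $R$ is a \emph{completion} of $D$ if, for every finite $F\subseteq D$ and every finite set $Q$ of pairs, there is an agenda $\sigma$ respecting $F$ such that $R$ and $\nm_\sigma$ contain the same members of $Q$. The \emph{lexicographic closure} $D^l$ is the intersection of all completions of $D$.
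\end{definition}

\subsection{The model-theoretic description}

Completions are obtained as limits of the modular models of Section~\ref{sec:agenda}. On a directed set $I$, fix an ultrafilter that contains all the sets $\{j\mid j\ge i\}$. The words ``almost all'' refer to it.

\begin{lemma}
\label{le:limit}
Let $\sigma_i$, $i\in I$, be agendas such that each finite $F\subseteq D$ is respected by almost all of them. Then their \emph{limit}, the set of pairs $(a:b)$ such that $a\nm_{\sigma_i}b$ for almost all $i$, is a completion.
\end{lemma}

\begin{proof}
On any one pair, almost all $\sigma_i$ agree with the limit. Given $F$ and a finite $Q$, intersect finitely many members of the ultrafilter.
\end{proof}

\begin{theorem}
\label{the:compl}
Every set $D$ of defaults has a completion. Every completion is rational and consistency preserving, and $D^l$ is preferential and consistency preserving. If $D$ is finite, its only completion is the closure of~\cite{Leh}.
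\end{theorem}

\begin{proof}
Let $I$ be the set of finite subsets of $D$, and let $\sigma_F$ respect $F$. By Lemmas~\ref{le:respect} and~\ref{le:limit}, the limit is a completion.

An instance of one of the rules of rationality, or of consistency preservation, mentions finitely many pairs. On these pairs a completion agrees with some $\nm_\sigma$, and Lemma~\ref{le:agenda} applies. The preferential rules are preserved by intersections.

If $D$ is finite, exactly one agenda respects $D$. Its blocks are the non-empty $D_\alpha$ in decreasing order of rank, and its ordering is $\prec$.
\end{proof}

\subsection{Bases}

We shall now describe $D^l$ without agendas and without limits. In an exchange of defaults every loss is counted, but only gains that lie in $F$ may pay for losses.

\begin{definition}
\label{def:basis}
Let $F\subseteq D$ be finite, $Z$ an $F$-zone and $X,Y\subseteq D$. In passing from $X$ to $Y$, the \emph{gain} in $Z$ is $G=(Y-X)\cap Z$ and the \emph{loss} is $L=(X-Y)\cap Z$.
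\begin{itemize}
\item $Y$ \emph{matches} $X$ in $Z$ if $|L|\le|G\cap F|$.
\item $Y$ \emph{beats} $X$ in $Z$ if it matches $X$ there and $|L|<|G|$.
\item $Y$ \emph{improves} $X$ if it beats $X$ in some zone and matches $X$ in all higher zones.
\end{itemize}
An \emph{$F$-basis} for $a$ is a subset of $D$ that is consistent with $a$ and is improved by no subset consistent with $a$.
\end{definition}

A strict superset always improves, so $F$-bases are maximal consistent subsets. The $\emptyset$-bases are exactly the maximal consistent subsets.

\begin{lemma}
\label{le:key}
A set $B$ is an $F$-basis for $a$ iff it is a $\sigma$-basis for $a$ for some agenda $\sigma$ that respects $F$.
\end{lemma}

\begin{proof}
For the \emph{if} part, let $\sigma$ respect $F$. It is enough to show that $X\prec_\sigma Y$ whenever $Y$ improves $X$. Suppose $Y$ matches $X$ in a zone $Z$, whose first block is $A$. Then
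\[
|L\cap A|\le|L|\le|G\cap F|\le|G\cap A| .
\]
If one of these inequalities is strict, $Y$ has more elements than $X$ in $A$. Otherwise they have equally many, and $L\subseteq A$, so that $Y$ includes $X$ on each later block of $Z$. If, in this second case, $Y$ beats $X$, then $|G|>|G\cap A|$, and one of those inclusions is strict. Thus, in a zone where $Y$ matches $X$, the first block on which their sizes differ, if any, favors $Y$. In a zone where $Y$ beats $X$ there is such a block. This proves $X\prec_\sigma Y$.

For the \emph{only if} part, let $B$ be an $F$-basis for $a$, and let $Z_1,\dots,Z_r$ be the zones from the highest down. We cut them into blocks in turn. When the blocks of $Z_1,\dots,Z_j$ have been chosen, let $K_j$ be the set of models $m$ of $a$ such that $S(m)$ and $B$ have equally many elements in each of these blocks. This set is closed, and $K_0$ is the set of all models of $a$. We shall arrange that each $m\in K_{j-1}$ satisfies one of the following:
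\begin{itemize}
\item[(A)] $m\notin K_j$, and the first block of $Z_j$ on which the sizes differ favors $B$;
\item[(B)] $m\in K_j$, and $S(m)$ matches $B$ in $Z_j$.
\end{itemize}

Suppose this has been done for all indexes below $j$, and put $Z=Z_j$. If $m\in K_{j-1}$, then $S(m)$ matches $B$ in all higher zones. Since $B$ is an $F$-basis, $S(m)$ does not beat $B$ in $Z$. Let $G(m)$ and $L(m)$ be the gain and the loss in $Z$ in passing from $B$ to $S(m)$. For finite $H\subseteq B\cap Z$, put
\[
C_H=\{m\in K_{j-1}\ :\ |L(m)\cap H|<|G(m)\cap F|\}.
\]
These sets are closed, and decrease as $H$ grows. A model in all of them would have $|L(m)|<|G(m)\cap F|$, and $S(m)$ would beat $B$ in $Z$. By compactness, $C_H$ is empty for some $H$, which we now fix.

Put first the block $A=(F\cap Z)\cup H$, omitting it if it is empty. Put next the elements of $(B\cap Z)-A$, and last the remaining elements of $Z$, all as singletons, well-ordering each of the two groups.

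Let $m\in K_{j-1}$. Since $H\subseteq B$, we have $G(m)\cap A=G(m)\cap F$. Since $m\notin C_H$,
\[
|L(m)\cap A|\ge|G(m)\cap A| .
\]
If the inequality is strict, (A) holds at the block $A$. If it is an equality and $L(m)\not\subseteq A$, then (A) holds at the first singleton of $(B\cap Z)-A$ that $m$ violates. In the remaining case $L(m)\subseteq A$ and $|L(m)|=|G(m)\cap F|$, so $S(m)$ matches $B$ in $Z$. It does not beat $B$, hence $|G(m)|\le|G(m)\cap F|$, and $G(m)\subseteq F$. So $S(m)$ and $B$ coincide on $Z-A$, and (B) holds.

The agenda $\sigma$ so obtained respects $F$. A model $m$ of $a$ either lies in $K_r$, or satisfies (A) for the first $j$ with $m\notin K_j$. In both cases $S(m)\preceq_\sigma B$. Every set consistent with $a$ is included in such an $S(m)$, and therefore $B$ is a $\sigma$-basis.
\end{proof}

It follows, by Lemmas~\ref{le:agenda} and~\ref{le:respect}, that a satisfiable formula has an $F$-basis for every finite $F$, and that the family of $F$-bases decreases as $F$ grows. We may now prove the main theorem.

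\begin{theorem}
\label{the:main}
Let $D$ be any set of defaults. The following are equivalent.
\begin{enumerate}
\item $(a:b)\in D^l$.
\item For some finite $F\subseteq D$, we have $a\nm_\sigma b$ for every agenda $\sigma$ that respects $F$.
\item For some finite $F\subseteq D$, we have $\tilde B,a\models b$ for every $F$-basis $B$ for $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions 2 and 3 are equivalent, with the same $F$, by Lemmas~\ref{le:agenda} and~\ref{le:key}. Condition 2 implies 1, since every completion agrees on $(a:b)$ with some agenda that respects $F$. If 2 fails, choose for each finite $F$ an agenda $\sigma_F$ that respects $F$ and does not accept $(a:b)$. By Lemmas~\ref{le:respect} and~\ref{le:limit} their limit is a completion, and it does not contain $(a:b)$.
\end{proof}

If $D$ is finite, one may always take $F=D$, and the $D$-bases are Lehmann's bases. Theorem~4 of~\cite{Leh} is therefore the finite case of Theorem~\ref{the:main}.

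\subsection{Comparison with other closures}

Call $E\subseteq D$ \emph{upward closed} if it contains, with any default, all defaults of equal or higher rank. Let $a$ have finite rank $k$. A \emph{preferred subtheory} for $a$, as in~\cite{Brewka,GG}, is a set $B\supseteq E_k$ consistent with $a$ for which there are no $i<k$ and $Y$ consistent with $a$ such that $Y\cap E_{i+1}=B\cap E_{i+1}$ and $Y\cap D_i\supsetneq B\cap D_i$.

\begin{theorem}
\label{the:contain}
Each of the following implies $(a:b)\in D^l$.
\begin{enumerate}
\item $\tilde E,a\models b$ for some upward closed $E$ consistent with $a$.
\item $a$ has an ordinal rank $\tau$ and $\tilde E_\tau,a\models b$.
\item $\tilde B,a\models b$ for every maximal subset $B$ of $D$ consistent with $a$.
\item $a$ has finite rank and $\tilde B,a\models b$ for every preferred subtheory $B$ for $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
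We use Theorem~\ref{the:main}. For 1, compactness gives a finite $F\subseteq E$ with $\tilde F,a\models b$. If $F$ is empty there is nothing to prove. Otherwise let $E'\subseteq E$ be the set of defaults whose rank is at least the lowest rank in $F$. It is a union of the highest $F$-zones, and improves any set that does not include it. It is consistent with $a$, so every $F$-basis includes $E'$, and hence $F$.

Condition 2 is a case of 1. For 3, take $F=\emptyset$.

For 4, let $k$ be the rank of $a$. No $D_i$ with $i<k$ is empty, since otherwise $E_i=E_k$. Let $F$ contain one default from each. The zones are $E_k$, if it is not empty, and $D_{k-1},\dots,D_0$. An $F$-basis includes $E_k$, or else $E_k$ would improve it. A set $Y$ as in the definition above would also improve it. So every $F$-basis is a preferred subtheory.
\end{proof}

Lehmann noticed that his closure becomes a full superset of the rational closure once antecedents of rank $\infty$ are allowed to yield everything. The same device works here.

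\begin{corollary}
If $R$ is a completion of $D$, then $R'=R\cup\{(a:b)\mid a\text{ has rank }\infty\}$ is rational. If $D$ is admissible, $R'$ includes its rational closure.
\end{corollary}

\begin{proof}
A formula has an ordinal rank iff it is consistent with $D_\infty$. Let $F$ contain a member of $D_\infty$, if there is one, and let $\sigma$ respect $F$. The blocks of $D_\infty$ come first, so the minimal models of a formula of ordinal rank satisfy $\tilde D_\infty$. Deleting the models that do not satisfy $\tilde D_\infty$ therefore yields a rational relation, namely $\nm_\sigma$ enlarged by all pairs whose antecedent has rank $\infty$. On any finite set of pairs $R'$ agrees with such a relation, so it is rational. The second claim follows from part 2 of Theorem~\ref{the:contain}.
\end{proof}

The next result shows that the completions do not differ where a finite count settles the matter.

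\begin{theorem}
\label{the:finite}
Suppose $a$ has a model $m_0$ such that $V(m_0)$ is finite and no model $m$ of $a$ has $V(m)\prec V(m_0)$. Then a completion contains $(a:b)$ iff $b$ holds in every model $m$ of $a$ with $V(m)\approx V(m_0)$.
\end{theorem}

\begin{proof}
Put $X=V(m_0)$. We claim that, for each model $m$ of $a$, there is a finite $Y\subseteq V(m)$ with $X\approx Y$ or $X\prec Y$. Let $J$ be the set of ranks at which $V(m)$ and $X$ have different sizes. If $J$ is empty, take $Y=V(m)$. If $J$ has a greatest element, call it $\alpha$. If not, choose $\alpha\in J$ above the finitely many ranks at which $X$ is the larger. In both cases $V(m)$ is larger than $X$ at rank $\alpha$, and at least as large at higher ranks. Choose $Y\subseteq V(m)$ with the same size as $X$ at each higher rank, one element more at rank $\alpha$, and nothing below. This proves the claim.

By compactness, there are finitely many such sets $Y_1,\dots,Y_n$ such that $V(m)$ includes one of them for every model $m$ of $a$. Let $F$ be their union, and let $\sigma$ respect $F$. If $V(m)\approx X$, then $V(m)$ equals some $Y_i$, because its strict subsets are less serious than $X$. In particular $X\subseteq F$, and by Lemma~\ref{le:respect} all these models are tied under $\sigma$. For any other model of $a$ we have $Y_i\subseteq V(m)$, where either $X\prec Y_i$, or $X\approx Y_i$ and the inclusion is strict. Hence $X\prec_\sigma V(m)$.

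So, for every $\sigma$ respecting $F$, the $\sigma$-minimal models of $a$ are those with $V(m)\approx X$. A completion agrees on $(a:b)$ with one such $\sigma$.
\end{proof}

\section{Independence and symmetry}
\label{sec:sym}

\subsection{What can be obtained}

Let the variables be partitioned into $\Sigma_0,\Sigma_1,\Sigma_2$. A \emph{splitting} is a decomposition $D=D^1\cup D^2$ in which $D^i$ is written in $\Sigma_0\cup\Sigma_i$. It is \emph{safe} if every assignment to $\Sigma_0$ extends to a model of $\tilde D^1$ and to a model of $\tilde D^2$. Conditional syntax splitting~\cite{HKMHB} makes two demands on safe splittings. Once $\Sigma_0$ is settled, neither facts about $\Sigma_2$ nor the defaults of $D^2$ should affect conclusions about $\Sigma_1$. All completions meet the first demand, even without safety.

\begin{theorem}
\label{the:indep}
Let $D=D^1\cup D^2$ be a splitting with $\Sigma_0$ finite, and let $e$ be a conjunction of literals describing one assignment to $\Sigma_0$. Let $a,b$ be written in $\Sigma_0\cup\Sigma_1$, and let $c$ be written in $\Sigma_0\cup\Sigma_2$ and consistent with $e$. Then a completion of $D$ contains $(a\wedge e:b)$ iff it contains $(a\wedge e\wedge c:b)$. The same holds for $D^l$.
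\end{theorem}

\begin{proof}
It is enough to prove this for each $\nm_\sigma$, and we may assume $a\wedge e$ satisfiable. A model of $e$ is a pair $(x,y)$ of assignments to $\Sigma_1$ and $\Sigma_2$. The sequence of the numbers of defaults it violates in the successive blocks is a sum $u(x)+w(y)$, where $u$ counts in $D^1$ and $w$ in $D-D^1$. The lexicographic order on such sequences is total and compatible with addition.

Given $e$, the formula $a$ constrains only $x$, and $c$ only $y$. So $(x,y)$ is a minimal model of $a\wedge e\wedge c$ iff $x$ minimizes $u$ subject to $a$ and $y$ minimizes $w$ subject to $c$. Minimal models exist by Lemma~\ref{le:agenda}. Their first components are therefore exactly the minimizers of $u$ subject to $a$, whatever $c$ is. Compare with $c=\true$.
\end{proof}

The second demand relates different sets of defaults, and calls for a coherent choice of completions. A \emph{renaming} is a permutation of the variables. A group is \emph{locally finite} if its finitely generated subgroups are finite. The renamings that move only finitely many variables form such a group.

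\begin{theorem}
\label{the:uniform}
Let $\Gamma$ be a locally finite group of renamings. One may assign to every set $D$ of defaults a completion $D^+$ in such a way that:
\begin{enumerate}
\item $(gD)^+=g(D^+)$ for all $g\in\Gamma$;
\item if $D=D^1\cup D^2$ is a safe splitting and $a,b$ are written in $\Sigma_0\cup\Sigma_1$, then $(a:b)\in D^+$ iff $(a:b)\in(D^1)^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of pairs $(d,\alpha)$ such that $d$ is a member of rank $\alpha$ of some set of defaults. Give $(d,\alpha)$ the rank $\alpha$, so that zones and agendas make sense for $\Omega$. The group acts on $\Omega$ by $g(d,\alpha)=(gd,\alpha)$. Each $D$ is embedded in $\Omega$ by pairing its members with their ranks in $D$, and the image of $gD$ is $g$ applied to the image of $D$.

Let $I$ be the set of pairs $(F,\Delta)$, where $F\subseteq\Omega$ is finite and $\Delta$ is a finite subgroup of $\Gamma$. It is directed by inclusion, since $\Gamma$ is locally finite. For $i=(F,\Delta)$, define an agenda for $\Omega$ as follows. Take the $F$-zones from the highest down. In a zone $Z$ put first $(\Delta F)\cap Z$, if it is not empty, and then the remaining $\Delta$-orbits in any well-ordering. This agenda respects $F$, and each of its blocks is invariant under $\Delta$.

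The non-empty traces of these blocks on $D$ form an agenda $\sigma_i^D$. It respects every subset of $D$ whose image lies in $F$. Fix one ultrafilter on $I$ as in Lemma~\ref{le:limit}, the same for all $D$, and let $D^+$ be the limit of the $\sigma_i^D$. It is a completion.

If $g\in\Delta$, then $g$ maps $\sigma_i^D$ onto $\sigma_i^{gD}$, block by block. A given $g$ lies in $\Delta$ for almost all $i$. This proves 1.

For 2, we first check that $E_\tau(D)=E_\tau(D^1)\cup E_\tau(D^2)$, by induction on $\tau$. By safety, a formula written in $\Sigma_0\cup\Sigma_1$ is consistent with this union iff it is consistent with $E_\tau(D^1)$, and similarly with the indexes exchanged. This gives the successor step. The limit step holds because both sequences decrease. The members of $D^1$ therefore have the same ranks in $D^1$ as in $D$. Hence $\sigma_i^D$ and $\sigma_i^{D^1}$ order the subsets of $D^1$ in the same way. Write $\preceq$ for the preorder of $\sigma_i^D$.

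For a model $m$, let $m'$ be a model of $\tilde D^2$ that agrees with $m$ on $\Sigma_0\cup\Sigma_1$. Then $V(m')=V(m)\cap D^1$. If $m$ is a minimal model of $a$ for $D^1$, then $m'$ is one for $D$, since for any model $n$ of $a$
\[
V(m')=V(m)\cap D^1\preceq V(n)\cap D^1\preceq V(n).
\]
If $m$ is a minimal model of $a$ for $D$, it is one for $D^1$, since
\[
V(m)\cap D^1\preceq V(m)\preceq V(n')=V(n)\cap D^1 .
\]
As $m$ and $m'$ agree on $b$, the two agendas agree on $(a:b)$ for every $i$, and so do their limits.
\end{proof}

\subsection{What cannot be obtained}

The definition of $D^l$ involves no arbitrary choice, so $(gD)^l=g(D^l)$ for every renaming $g$. One may hope to have this and rationality too. Consider, on variables $p_i,q_i$ with $i\in\mathbb Z$, two copies of one chain:
\[
T=\{(p_{i+1}:p_i),\ (:\neg p_i),\ (q_{i+1}:q_i),\ (:\neg q_i)\ \mid\ i\in\mathbb Z\}.
\]
The defaults $(:\neg p_i)$ and $(:\neg q_i)$ have rank zero, as the model in which all variables are false shows. The others have rank one, as the model in which all are true shows. For $k=0,1$, let $g_k$ exchange $p_i$ with $q_{i+k}$ for all $i$. Both renamings have order two and preserve $T$.

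Two conclusions can hardly be refused. The first is $(p_1:p_0)$, a member of $T$. The second is $(p_0:\neg p_1)$, since $(:\neg p_1)$ belongs to every maximal subset consistent with $p_0$. Indeed, in any model of $p_0$, making $p_i$ false for all $i\ge1$ violates no new default. Both pairs are in $T^l$, by parts 2 and 3 of Theorem~\ref{the:contain}.

\begin{theorem}
\label{the:no}
A consistency preserving preferential relation that contains $(p_1:p_0)$ and $(p_0:\neg p_1)$ and is invariant under $g_0$ and $g_1$ violates Disjunctive Rationality. In particular, $T^l$ is not rational, and part 1 of Theorem~\ref{the:uniform} fails for the group generated by $g_0$ and $g_1$.
\end{theorem}

\begin{proof}
By Reflexivity and Or, $p_0\vee p_1\nm p_0$. By S, $p_0\vee p_1\nm p_0\to\neg p_1$. Hence $p_0\vee p_1\nm\neg p_1$. Put $t=(p_0\vee q_1)\vee(q_0\vee p_1)$. By S again, $t\nm(p_0\vee p_1)\to\neg p_1$, that is, $t\nm\neg p_1$. Applying $g_0$ gives $t\nm\neg q_1$, and so $t\nm\neg p_1\wedge\neg q_1$.

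Suppose Disjunctive Rationality holds. Then $\neg p_1\wedge\neg q_1$ follows from $p_0\vee q_1$ or from $q_0\vee p_1$. The two cases are exchanged by $g_0$, so both hold, and $p_0\vee q_1\nm\neg q_1$. Now $g_1$ exchanges $p_0$ and $q_1$, so $p_0\vee q_1\nm\neg p_0$ as well. By Reflexivity and And, $p_0\vee q_1\nm\false$, contrary to consistency preservation.

The relation $T^l$ satisfies all the hypotheses. So would a completion of $T$ invariant under $g_0$ and $g_1$, but completions are rational.
\end{proof}

\section{Examples}
\label{sec:ex}

\begin{example}[Ever larger coalitions, continued]
In Example~\ref{ex:coal}, every $\emptyset$-basis for $p$ contains $(:s)$, so $(p:s)\in D^l$. Counting has an effect too. For $F=B_{n+1}$, the set $B_{n+1}\cup\{(:s)\}$ improves $B_k\cup\{(:s)\}$ for all $k\le n$. Hence $(p:\neg q_n)\in D^l$ for every $n$, which Poole's system does not give.

Every subset consistent with $p$ is consistent with $p\wedge q_k$ for some $k$. No fixed family of subsets consistent with $p$ can therefore yield exactly the conclusions drawn from $p$. The dependence of $F$ on the question, in Theorem~\ref{the:main}, cannot be removed.
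\end{example}

\begin{example}[A transfinite exception]
Let $D$ consist of $(:s)$ and of $(r_{n+1}:r_n)$, $(r_n:\neg r_{n+1})$ and $(t:r_n)$, for $n\ge0$. Then $r_n$ has rank $n$, $t$ has rank $\omega$, and $E_\omega=\{(t:r_n)\mid n\ge0\}$. Every model of $t$ and $\tilde E_\omega$ violates defaults of all finite ranks. Rational closure does not give $(t:s)$. By Theorem~\ref{the:contain}, $D^l$ contains all the $(t:r_n)$ and also $(t:s)$.
\end{example}

\begin{example}[Open defaults]
Take defaults with free variables and no constants, quantifiers or function symbols. Let $D$ be the set of their instances over infinitely many constants, the ground atoms serving as propositional variables. The permutations that move finitely many constants induce a locally finite group that preserves $D$. Theorem~\ref{the:uniform} gives a completion invariant under this group. On the constants of any given pair $(a:b)$, an arbitrary permutation agrees with one of these. The completion is therefore invariant under all permutations of the constants: it is rational and treats all individuals alike.
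\end{example}

\begin{example}[Unrelated finite parts]
Suppose $\tilde D$ is satisfiable and $D$ is a union of finite sets with pairwise disjoint vocabularies. Given a satisfiable $a$, let $D'$ be the union of the finitely many parts that share a variable with $a$. Choose a model $m_0$ of $a$ for which $V(m_0)\cap D'$ is $\prec$-minimal, and adjust it to satisfy all the other parts. Since $V(m)\prec V(m_0)$ would imply $V(m)\cap D'\prec V(m_0)$, Theorem~\ref{the:finite} applies. So $D$ has only one completion, and $D^l$ is rational.
\end{example}

\section{Discussion}
\label{sec:disc}

For a finite set, the lexicographic closure is at once rational, invariant under renamings, and described by bases. For an arbitrary set, $D^l$ keeps the last two properties and is an intersection of rational relations. Theorem~\ref{the:no} shows that no other construction can keep the first two, if it preserves consistency, accepts the given defaults of finite rank, and applies the defaults that belong to all maximal consistent subsets.

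Two limitations are inherited from~\cite{Leh}. The closure depends on the presentation of the defaults. Also, all defaults of rank $\infty$ have the same priority, and they need not belong to $D^l$. For a set that is not admissible one may want to distinguish among them. This is possible within our framework: the four lemmas, Theorem~\ref{the:main}, and the existence and rationality of completions use nothing about ranks except that they are linearly ordered. They hold for any linear priority, and so also extend the construction of~\cite{BCDLP} to infinite sets.

Our completions are not obtained effectively, and no claim is made about computing them. Two questions are left open. We do not know whether the conflict of Theorem~\ref{the:no} can arise when all defaults have rank zero. Nor do we know which groups, beyond the locally finite ones, may be used in Theorem~\ref{the:uniform}. The group of translations of discrete time is the first case to consider.

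\end{document}
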